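# SOBOLEV REGULARITY OF DUAL SOLUTIONS IN TOTAL VARIATION MINIMIZATION WITH DATA OF BOUNDED VARIATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the dual of the total variation denoising problem has a solution that belongs to $W^{1,s}$ for all $1\le s<2$ whenever the datum lies in $BV\cap L^2$. This holds in every dimension $d\ge2$ on bounded Lipschitz domains that are convex, polyhedral, or of class $C^2$, and it fails for $s=2$. For bounded data of bounded variation on rectangular domains, it follows that continuous piecewise affine vector fields approximate the optimal dual energy with order $h^{2/3}$ up to a logarithmic factor. A planar example shows that the exponent $2/3$ is optimal in the worst case.

*Key words and phrases.* Total variation, convex duality, regularity, finite elements, primal-dual gap.

## 1. Introduction

For a bounded Lipschitz domain $\Omega\subset\mathbb R^d$, $d\geq 2$, an image $g\in L^2(\Omega)$, and $\alpha>0$, the model of [ROF92] defines a reconstruction $u$ as the minimizer of

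$$E(v)=\int_\Omega|Dv|+\frac\alpha2\|v-g\|^2_{L^2(\Omega)}.$$

The associated dual problem, cf. [HK04], is the minimization of

$$D(q)=\frac1{2\alpha}\|\operatorname{div}q+\alpha g\|_{L^2(\Omega)}^2-\frac\alpha2\|g\|_{L^2(\Omega)}^2$$

in the set $\mathcal K$ of vector fields with $|q|\le1$, $\operatorname{div}q\in L^2(\Omega)$, and vanishing normal component on $\partial\Omega$. A dual solution $p$ is normal to the level sets of $u$. Where $u$ is constant, it is in general not unique and can be irregular.

Bartels [Bar15a] used the gap $E(u_h)+D(p_h)$ as a guaranteed error bound for approximations $u_h$ of $u$. He chose $p_h$ continuous and piecewise affine, so that the constraint can be imposed at the nodes. These fields belong to $H^1$, while $D$ controls only the divergence. The analysis in [Bar15a] therefore rests on density and gives no rate, and in [BM20] this choice is regarded as suboptimal. Its accuracy depends on a basic question: does the dual problem have a weakly differentiable solution?

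Related regularity properties are hypotheses in other error estimates. A Lipschitz continuous dual solution is assumed in [CP20], and one in a Sobolev space in [BK22]. In [BTW22] a datum in $BV\cap L^\infty$ is given for which no dual solution is Hölder continuous with an exponent above $1/2$. The closest positive result known to us is [CGN15]: if $d\le3$ and $\operatorname{div}p\in L^d$, then $|Du|$-almost every point is a Lebesgue point of $p$. Local $H^1$ estimates for stresses in perfect plasticity, cf. [FS00], use a uniformly convex dual energy, which is absent here.

We answer the question for all data of bounded variation. If $\Omega$ is convex, polyhedral, or of class $C^2$, and $g\in BV(\Omega)\cap L^2(\Omega)$, then there is a dual solution with

$$\int_\Omega|\nabla p|^s\,dx\le\frac{c}{2-s}\Big(1+\alpha\int_\Omega|Dg|\Big)^{s/2}\qquad\text{for all }1\le s<2,\tag{1.1}$$

where $c$ depends only on $\Omega$. There is no restriction on the dimension, $g$ may be unbounded, and reentrant corners are allowed. The factor $1/(2-s)$ is optimal, and some continuous data in $W^{1,1}$ admit no dual solution in $H^1$. For bounded data on rectangular domains with $d\le6$ we also show that $g\in W^{1,m}$, $1<m<\infty$, yields a dual solution in $W^{1,2m}$. The exponent $2m$ is optimal as well.

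Estimate (1.1) turns the optimality condition into the pointwise relation $Du=p\,|Du|$. It also determines the accuracy of the spaces used in [Bar15a]. If $\Omega$ is rectangular, $g\in BV(\Omega)\cap L^\infty(\Omega)$, and $p_h$ minimizes $D$ among the continuous piecewise affine fields in $\mathcal K$ on a shape regular mesh of small size $h$, then

$$E(u_h)-E(u)\le E(u_h)+D(p_h)\le E(u_h)-E(u)+c\,h^{2/3}|\log h|^{1/3}.\tag{1.2}$$

On the uniform meshes of [Bar15a], the exponent $2/3$ cannot be improved uniformly over bounded sets of data.

We construct $p$ as a limit of fluxes $\nabla w/(1+|\nabla w|^2)^{1/2}$ of graphs with prescribed mean curvature. This way of producing admissible fields goes back to [Giu78, BCN02]. The graphs become vertical in the limit, so the estimate must not depend on their slope. An integral identity for the flux, of the kind used in [CM18], controls $|\nabla p|^2$ on each set where the slope varies by a bounded factor. The number of these sets is unbounded. The main observation is that, within a unit cube of $\mathbb R^{d+1}$, their measures decay geometrically on both sides of a level that depends on the cube. Using the logarithm of the area element together with a Sobolev inequality on the graph is an idea from [BDM69], and the summation over levels follows [BG89]. The proof of (1.1) needs no regularity theory for minimal surfaces.

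Section 2 collects notation and known results. The estimate for graphs is proved in Section 3 and applied to the dual problem in Section 4. Section 5 treats the finite element approximation, and Section 6 contains the examples that show optimality.

## 2. Preliminaries

2.1. **Notation.** We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. The outer unit normal, surface measure, and area of $\partial\Omega$ are $\nu$, $dS$, and $|\partial\Omega|$. We set $t_\pm=\max\{\pm t,0\}$ and $T(t)=\min\{t_+,1\}$, and $\rho_\varepsilon$ denotes a nonnegative radial mollifier supported in the ball of radius $\varepsilon$.

A *box* is a product of bounded open intervals. Functions on a box are extended periodically by even reflection. For vector fields the normal component is reflected oddly and the other components evenly.

2.2. **Duality.** The following facts can be found in [HK04] and [Bar15b, Chapter 10]. For $v\in BV(\Omega)\cap L^2(\Omega)$ we have

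$$\int_\Omega|Dv|=\sup_{q\in\mathcal K}-(v,\operatorname{div}q).\tag{2.1}$$

Dual solutions exist, and they are precisely the fields $p\in\mathcal K$ with $\operatorname{div}p=\alpha(u-g)$. They satisfy $E(u)=-D(p)$ and $\int_\Omega|Du|=-(u,\operatorname{div}p)$. Moreover, $\|u\|_{L^\infty}\le\|g\|_{L^\infty}$ and $\int_\Omega|Du|\le\int_\Omega|Dg|$.

Expanding squares gives, for $q\in\mathcal K$ and $v\in W^{1,1}(\Omega)\cap L^2(\Omega)$,

$$D(q)-D(p)=(u,\operatorname{div}(q-p))+\frac1{2\alpha}\|\operatorname{div}(q-p)\|^2,\tag{2.2}$$

$$E(v)+D(q)=\int_\Omega|\nabla v|-q\cdot\nabla v\,dx+\frac1{2\alpha}\|\operatorname{div}q-\alpha(v-g)\|^2.\tag{2.3}$$

2.3. **Domains.** For a smooth boundary, $\kappa$ denotes the smallest principal curvature, with $\kappa\ge0$ for convex sets.

**Lemma 2.1.** *Let $\Omega$ be a bounded Lipschitz domain that is convex, polyhedral, or of class $C^2$. For small $\varepsilon>0$ there are smooth open sets $\Omega_\varepsilon\supset\overline\Omega$, contained in the $4\varepsilon$-neighbourhood of $\Omega$, such that $|\partial\Omega_\varepsilon|+\int_{\partial\Omega_\varepsilon}\kappa_-\,dS\le c$ with $c$ independent of $\varepsilon$.*

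*Proof.* Let $\delta=\operatorname{dist}(\cdot,\Omega)$, $\delta_\varepsilon=\delta*\rho_\varepsilon$, and $\Omega_\varepsilon=\{\delta_\varepsilon<3\varepsilon\}$. Then $2\varepsilon\le\delta\le4\varepsilon$ on $\partial\Omega_\varepsilon$. Cover $\partial\Omega$ by finitely many cylinders in which $\Omega$ is a Lipschitz subgraph in a direction $e$. The interior cone condition gives $\partial_e\delta\ge c_0>0$ almost everywhere outside $\overline\Omega$ and near $\partial\Omega$. Hence $\partial\Omega_\varepsilon$ is smooth, and in each cylinder it is a graph with uniformly bounded Lipschitz constant.

Its second fundamental form is the tangential part of $D^2\delta_\varepsilon/|\nabla\delta_\varepsilon|$. This is nonnegative if $\Omega$ is convex and bounded if $\Omega$ is of class $C^2$. For a polyhedron it is bounded by $c/\varepsilon$ and vanishes outside a $c\varepsilon$-neighbourhood of the $(d-2)$-dimensional faces. The part of $\partial\Omega_\varepsilon$ in that neighbourhood has area at most $c\varepsilon$. $\square$

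2.4. **Graphs.** Let $\Omega$ be smooth and bounded, and let $\Sigma$ be the graph of $w\in C^\infty(\overline\Omega)$. We define

$$\psi=\tfrac12\log(1+|\nabla w|^2),\qquad p=e^{-\psi}\nabla w,\qquad f=\operatorname{div}p,\qquad P=I-p\otimes p.\tag{2.4}$$

Then $\Sigma$ has area element $e^\psi dx$, inverse metric $P$, and mean curvature $f$. The length of the tangential gradient and the Laplace–Beltrami operator are

$$|\nabla\phi|_\Sigma=(\nabla\phi\cdot P\nabla\phi)^{1/2},\qquad\Delta_\Sigma\phi=e^{-\psi}\operatorname{div}(e^\psi P\nabla\phi).$$

If $\zeta(x)=\hat\zeta(x,w(x))$ with $\hat\zeta\in C^2(\mathbb R^{d+1})$, then

$$|\nabla\zeta|_\Sigma\le|\nabla\hat\zeta|,\qquad|\Delta_\Sigma\zeta|\le d\,|D^2\hat\zeta|+|f||\nabla\hat\zeta|.\tag{2.5}$$

The Michael–Simon inequality [MS73], in the version with boundary term of [Bre21], states that for Lipschitz functions $\phi\ge0$

$$\Big(\int_\Omega\phi^{\frac d{d-1}}e^\psi dx\Big)^{\frac{d-1}d}\le c_d\int_\Omega\big(|\nabla\phi|_\Sigma+|f|\phi\big)e^\psi dx+c_d\int_{\partial\Omega}\phi\,e^\psi dS.\tag{2.6}$$

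Finally, for $F\in C^\infty(\overline\Omega)$ and $\varepsilon>0$ the capillarity problem

$$\operatorname{div}\frac{\nabla w}{(1+|\nabla w|^2)^{1/2}}=F+\varepsilon w\ \text{ in }\Omega,\qquad\partial_\nu w=0\ \text{ on }\partial\Omega\tag{2.7}$$

has a solution $w\in C^\infty(\overline\Omega)$, by [Ger76] and Schauder theory.

2.5. **Finite element spaces.** For shape regular triangulations $\mathcal T_h$ with maximal mesh-size $h$, let $\mathcal S^1(\mathcal T_h)$ be the space of continuous piecewise affine functions and $\mathcal I_h$ the nodal interpolant. We set $\mathcal K_h=\mathcal K\cap\mathcal S^1(\mathcal T_h)^d$.

## 3. A slope-independent estimate for the flux of a graph

In this section $\Omega$ is a smooth bounded open set and $w\in C^\infty(\overline\Omega)$ satisfies $\partial_\nu w=0$. We use the notation (2.4) and set

$$b=P\nabla\psi,\qquad G=|\nabla\psi|_\Sigma,\qquad K=\int_\Omega(p\cdot\nabla f)_-\,dx+\int_{\partial\Omega}\kappa_-\,dS.$$

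The norm of the second fundamental form of $\Sigma$ is $a=e^{-\psi}|P^{1/2}D^2w\,P^{1/2}|$. Constants depend only on $d$.

**Lemma 3.1.** *We have $|\nabla p|^2\le a^2+G^2$ and*

$$\int_\Omega a^2dx\le K,\qquad\int_\Omega f^2dx\le K,\qquad\int_\Omega|\operatorname{div}b|\,dx+\int_{\partial\Omega}|b\cdot\nu|\,dS\le2K.$$

*Proof.* Differentiation gives $\nabla p=e^{-\psi}PD^2w$ and $\nabla\psi=e^{-\psi}D^2w\,p$. Hence $a^2=\operatorname{tr}((\nabla p)^2)$ and $b=(p\cdot\nabla)p$. Since $\partial_jp_i-\partial_ip_j=p_j\partial_i\psi-p_i\partial_j\psi$, we have

$$|\nabla p|^2-a^2=\tfrac12|\nabla p-\nabla p^\top|^2=|p|^2|\nabla\psi|^2-(p\cdot\nabla\psi)^2\le G^2.$$

The formula for $b$ shows that $\operatorname{div}b=a^2+p\cdot\nabla f$. Differentiating $p\cdot\nu=0$ in the tangential direction $p$ gives $b\cdot\nu=-\mathrm{II}(p,p)$, where $\mathrm{II}$ is the second fundamental form of $\partial\Omega$. Therefore

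$$\int_\Omega a^2dx+\int_\Omega p\cdot\nabla f\,dx+\int_{\partial\Omega}\mathrm{II}(p,p)\,dS=0.$$

Since $|p|\le1$, the negative parts of the three integrands have total integral at most $K$. The same must hold for the positive parts, which proves the first and third bounds. The second follows from $\int_\Omega f^2dx=-\int_\Omega p\cdot\nabla f\,dx$. $\square$

**Theorem 3.1.** *For all $r>0$ and $1\le s<2$ we have*

$$\int_\Omega|\nabla p|^sdx\le\frac{c}{2-s}\,r^{-s}\big(|\Omega|+r|\partial\Omega|+r^2K\big).$$

*Proof.* Replacing $w$ by $w(r\,\cdot)/r$ on $\Omega/r$ multiplies $K$ by $r^{2-d}$ and reduces the claim to $r=1$. Define a measure on $\overline\Omega$ by

$$\mu=(1+f^2+|\operatorname{div}b|)\,dx+(1+|b\cdot\nu|)\,dS.$$

Lemma 3.1 gives $\mu(\overline\Omega)\le|\Omega|+|\partial\Omega|+3K$. Since $a^s\le1+a^2$, it suffices to show that

$$\int_\Omega G^sdx\le\frac c{2-s}\,\mu(\overline\Omega).\tag{3.1}$$

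Fix a closed unit cube $Q=Q'\times[j,j+1]$ of the integer lattice in $\mathbb R^{d+1}$. Let $iQ$ be the concentric cube of side length $i$, and set

$$U_i=\{x\in\overline\Omega:(x,w(x))\in iQ\},\qquad N=\mu(U_3),\qquad m_k=|U_1\cap\{k\le\psi<k+1\}|$$

for $i=1,2,3$ and $k\in\mathbb Z$. We may assume $N>0$, since otherwise $|U_1|=0$.

*Step 1: The energy on one level.* We claim that

$$\int_{U_2\cap\{k\le\psi\le k+1\}}G^2dx\le cN\qquad\text{for all }k\in\mathbb Z.\tag{3.2}$$

Let $\zeta=\hat\zeta(\cdot,w)$ with a smooth cut-off function $\hat\zeta$ that equals one on $2Q$ and is supported in $3Q$. With $\Phi(t)=T(t-k)$ we have

$$\int_\Omega\zeta\,\Phi'(\psi)G^2dx=\int_\Omega b\cdot\nabla\big(\zeta\Phi(\psi)\big)\,dx-\int_\Omega\Phi(\psi)\,b\cdot\nabla\zeta\,dx.$$

Integration by parts bounds the first term on the right by $N$. For the second, let $\Psi(t)=-\int_t^\infty\Phi(\tau)e^{-\tau}d\tau$, so that $e^t\Psi'(t)=\Phi(t)$ and $e^t|\Psi(t)|\le1$. Using $P\nu=\nu$, we obtain

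$$\begin{aligned}\int_\Omega\Phi(\psi)\,b\cdot\nabla\zeta\,dx&=\int_\Omega\nabla[\Psi(\psi)]\cdot e^\psi P\nabla\zeta\,dx\\&=-\int_\Omega e^\psi\Psi(\psi)\Delta_\Sigma\zeta\,dx+\int_{\partial\Omega}e^\psi\Psi(\psi)\,\partial_\nu\zeta\,dS.\end{aligned}$$

By (2.5) and $\partial_\nu w=0$ we have $|\Delta_\Sigma\zeta|\le c(1+|f|)$ and $|\partial_\nu\zeta|\le c$. Both functions vanish outside $U_3$, so this term is at most $cN$ in modulus. As $G=0$ almost everywhere on each level set of $\psi$, (3.2) follows.

*Step 2: Small slopes.* Now let $\hat\zeta$ equal one on $Q$ and be supported in $2Q$. Apply (2.6) to

$$\phi=\zeta\,T(\psi-k+1)\,T(k+2-\psi).$$

This function equals one on $U_1\cap\{k\le\psi<k+1\}$ and vanishes outside $U_2\cap\{k-1\le\psi\le k+2\}$. It satisfies $|\nabla\phi|_\Sigma+|f|\phi\le c(1+G^2+f^2)$. With (3.2) we obtain $(e^km_k)^{(d-1)/d}\le ce^kN$, that is,

$$m_k\le cN\,(e^kN)^{1/(d-1)}.\tag{3.3}$$

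*Step 3: Large slopes.* Let $\xi$ be a cut-off function on $\mathbb R^d$ that equals one on $Q'$ and is supported in $2Q'$. Since $p\cdot\nabla w\ge0$ and $p\cdot\nu=0$, we have

$$\int_{U_1}p\cdot\nabla w\,dx\le\int_\Omega\xi\,p\cdot\nabla[T(w-j)]\,dx=-\int_\Omega T(w-j)(\xi f+p\cdot\nabla\xi)\,dx.$$

Using $e^\psi=p\cdot\nabla w+e^{-\psi}$ and $|U_1|\le1$, we deduce

$$e^km_k\le\int_{U_1}e^\psi dx\le c\,\Theta,\qquad\Theta=1+\int_{2Q'\cap\Omega}|f|\,dx.\tag{3.4}$$

*Step 4: Summation.* Set $y_k=e^kN$ and $M=N+|U_1|\Theta$. From (3.4) and $m_k\le|U_1|$ we get $m_k^2\le c|U_1|\Theta N/y_k\le cM^2/y_k$. Together with (3.3) this gives

$$m_k\le cM\min\big\{y_k^{1/(d-1)},\,y_k^{-1/2}\big\}.$$

Let $\theta=1-s/2$. Hölder's inequality, (3.2), and summation of the two geometric series over $y_k\le1$ and $y_k>1$ show that

$$\int_{U_1}G^sdx\le\sum_{k\in\mathbb Z}(cN)^{1-\theta}m_k^\theta\le\frac c\theta\,M.$$

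It remains to sum over $Q$. The sets $U_1$ cover $\Omega$, and the sets $U_3$ have bounded overlap, so $\sum_QN\le c\mu(\overline\Omega)$. For a fixed base $Q'$, the measures $|U_1|$ add up to at most $2|Q'\cap\Omega|\le2$. Hence

$$\sum_Q|U_1|\Theta\le c\int_\Omega(1+|f|)\,dx\le c\mu(\overline\Omega).$$

This proves (3.1). $\square$

## 4. Regularity of dual solutions

4.1. **Data of bounded variation.** The main result is a statement about the divergence equation with a pointwise constraint.

**Theorem 4.1.** *Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain that is convex, polyhedral, or of class $C^2$. Let $q\in\mathcal K$ with $f=\operatorname{div}q\in BV(\Omega)$. Then there is $p\in\mathcal K$ with $\operatorname{div}p=f$ such that, for all $1\le s<2$, we have $p\in W^{1,s}(\Omega;\mathbb R^d)$ and*

$$\int_\Omega|\nabla p|^sdx\le\frac{c}{2-s}\Big(1+\int_\Omega|Df|\Big)^{s/2},$$

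*where $c$ depends only on $\Omega$. In particular, for every $g\in BV(\Omega)\cap L^2(\Omega)$ and $\alpha>0$ there is a dual solution satisfying* (1.1).

*Proof.* Extension by local reflections, cf. [AFP00, Proposition 3.21], gives $\tilde f\in BV(\mathbb R^d)\cap L^2(\mathbb R^d)$ with $\tilde f=f$ in $\Omega$ and $|D\tilde f|(\partial\Omega)=0$. Let $\Omega_\varepsilon$ be as in Lemma 2.1 and $F_\varepsilon=\tilde f*\rho_\varepsilon$. As $\varepsilon\to0$,

$$\omega_\varepsilon=\|F_\varepsilon-\tilde f\,1_\Omega\|_{L^2(\Omega_\varepsilon)}\to0,\qquad\limsup\int_{\Omega_\varepsilon}|\nabla F_\varepsilon|\,dx\le\int_\Omega|Df|.$$

Let $w_\varepsilon$ solve (2.7) in $\Omega_\varepsilon$ with $F=F_\varepsilon$. Denote its flux by $p_\varepsilon$, and set $f_\varepsilon=\operatorname{div}p_\varepsilon=F_\varepsilon+\varepsilon w_\varepsilon$. Since $p_\varepsilon\cdot\nabla w_\varepsilon\ge0$, we have

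$$(p_\varepsilon\cdot\nabla f_\varepsilon)_-\le|\nabla F_\varepsilon|.$$

Theorem 3.1 with $r=(1+\int_\Omega|Df|)^{-1/2}$ thus shows that $p_\varepsilon$ satisfies the asserted bound for small $\varepsilon$. A subsequence converges in $L^1(\Omega)$, and weakly in each $W^{1,s}(\Omega)$ with $s<2$, to a field $p$ with $|p|\le1$ that satisfies the same bound.

To identify the divergence we test (2.7) with $w_\varepsilon$ and use $f=\operatorname{div}q$:

$$\int_{\Omega_\varepsilon}p_\varepsilon\cdot\nabla w_\varepsilon\,dx+\varepsilon\|w_\varepsilon\|_{L^2(\Omega_\varepsilon)}^2\le\int_\Omega q\cdot\nabla w_\varepsilon\,dx+\omega_\varepsilon\|w_\varepsilon\|_{L^2(\Omega_\varepsilon)}.$$

Since $q\cdot\nabla w_\varepsilon\le|\nabla w_\varepsilon|\le p_\varepsilon\cdot\nabla w_\varepsilon+1$, it follows that

$$\|\varepsilon w_\varepsilon\|^2_{L^2(\Omega_\varepsilon)}\le\varepsilon|\Omega|+\omega_\varepsilon\|\varepsilon w_\varepsilon\|_{L^2(\Omega_\varepsilon)}.$$

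Hence $\|\varepsilon w_\varepsilon\|_{L^2(\Omega_\varepsilon)}\to0$. For $\phi\in C_c^\infty(\mathbb R^d)$ we may therefore pass to the limit in $\int_{\Omega_\varepsilon}(p_\varepsilon\cdot\nabla\phi+f_\varepsilon\phi)\,dx=0$. This gives $(p,\nabla\phi)=-(f,\phi)$, so $p\in\mathcal K$ and $\operatorname{div}p=f$.

For the last statement let $q$ be any dual solution. Then $f=\alpha(u-g)$ satisfies $\int_\Omega|Df|\le2\alpha\int_\Omega|Dg|$, and $p$ is again a dual solution. $\square$

**Remarks 4.1.** *(i) The constraint $|p|\le1$ is preserved exactly, and no field with $\|q\|_{L^\infty}<1$ is assumed to exist.*

*(ii) The quadratic fidelity term enters only in the last step. The theorem applies to every subgradient of the total variation that belongs to $BV(\Omega)\cap L^2(\Omega)$.*

4.2. **Pointwise optimality.** For a general dual solution, the product of $p$ and $Du$ is defined through integration by parts. For the solution constructed above it is an ordinary product.

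**Corollary 4.1.** *Let $\Omega$, $g$, and the dual solution $p$ be as in Theorem 4.1. Outside a set of Hausdorff dimension at most $d-2$, every point of $\Omega$ is a Lebesgue point of $p$, and the precise representative $p^*$ satisfies $Du=p^*|Du|$.*

*Proof.* The first statement holds for all functions that lie in $W^{1,s}$ for every $s<2$, cf. [EG92, Sections 4.7 and 4.8]. In particular, the exceptional set is $|Du|$-negligible.

Choose smooth $u_j\to u$ in $L^2(\Omega)$ with $\int_\Omega|\nabla u_j|\,dx\to\int_\Omega|Du|$. By Section 2.2, the nonnegative functions $|\nabla u_j|-p\cdot\nabla u_j$ tend to zero in $L^1(\Omega)$. For $\phi\in C_c^1(\Omega)$ this gives

$$\int_\Omega\phi\,d|Du|=-(u,\operatorname{div}(\phi p))=\lim_{\varepsilon\to0}\int_\Omega\big((\phi p)*\rho_\varepsilon\big)\cdot dDu=\int_\Omega\phi\,p^*\cdot dDu.$$

Since $|p^*|\le1$, the assertion follows. $\square$

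4.3. **Bounded data.** For bounded data in low dimensions the approximating graphs are uniformly regular hypersurfaces, and one can go beyond $s=2$. The use of Harnack's inequality below is related to Solomon's Lipschitz estimate for minimal foliations [Sol86].

**Theorem 4.2.** *Let $\Omega$ be a box, $2\le d\le6$, and $g\in L^\infty(\Omega)$.*

*(i) If $g\in BV(\Omega)$, there is a dual solution $p\in W^{1,1}(\Omega;\mathbb R^d)$ with $\sup_{\lambda>0}\lambda^2|\{|\nabla p|>\lambda\}|<\infty$.*

*(ii) If $g\in W^{1,m}(\Omega)$ with $1<m<\infty$, there is a dual solution in $W^{1,2m}(\Omega;\mathbb R^d)$.*

*Proof.* We set $m=1$ in case (i). Constants may depend on the data but not on $\varepsilon$.

*Step 1: Approximation.* Extend $g$ by reflection, and let $w$ be the periodic solution of the equation in (2.7) with $F=-\alpha g*\rho_\varepsilon$. It exists and is smooth because the maximum principle bounds $\varepsilon|w|$ by $\max|F|$ and $\varepsilon|\partial_iw|$ by $\max|\partial_iF|$. By uniqueness it has the symmetries of $F$, so its flux $p$ belongs to $\mathcal K$. Identity (2.3) gives

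$$E(\varepsilon w/\alpha)+D(p)\le\frac\varepsilon\alpha|\Omega|+\frac\alpha2\|g-g*\rho_\varepsilon\|^2\to0.$$

Thus weak limits of these fluxes are dual solutions. Both asserted bounds are preserved under weak limits, the first in the form $\int_U|\nabla p|\,dx\le c|U|^{1/2}$ for measurable $U$. It suffices to prove them uniformly in $\varepsilon$.

Differentiating the equation and testing with increasing functions of $\partial_iw$ gives $\|\varepsilon\partial_iw\|_{L^m}\le\|\partial_iF\|_{L^m}$ on a period cell. Hence $f=\operatorname{div}p$ satisfies $\|\nabla f\|_{L^m(\Omega)}\le c$ and $|f|\le\Lambda=2\alpha\|g\|_{L^\infty}$.

*Step 2: Local coordinates.* The unit field $(-p,e^{-\psi})$ on $\mathbb R^{d+1}$ is normal to $\Sigma$ and has divergence $-f$. The subgraph of $w$ is therefore a $\Lambda$-minimizer of the perimeter: a compact modification lowers its perimeter by at most $\Lambda$ times the modified volume.

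For $d+1\le7$ the following then holds, with $R$ and $c$ depending only on $d$ and $\Lambda$. In suitable orthonormal coordinates centered at any point of $\Sigma$, the set $\Sigma\cap(B_{4R}\times(-4R,4R))$ is the graph of a function $\varphi$ on $B_{4R}$ with $|\nabla\varphi|\le1$ and $\|\varphi\|_{C^{1,1/4}}\le c$. This is the small excess regularity theorem. The excess is uniformly small at small scales by compactness, because entire perimeter minimizers are half-spaces in these dimensions; see [Mag12, Chapters 21, 22, 26, 28].

Orient the coordinates so that the subgraph of $w$ lies below the graph of $\varphi$. With $\hat f$ denoting $f$ in the new coordinates,

$$\operatorname{div}\frac{\nabla\varphi}{(1+|\nabla\varphi|^2)^{1/2}}=\hat f(y,\varphi(y)).$$

By [GT01, Theorem 9.11], $D^2\varphi$ is bounded in $L^r(B_{2R})$ for every $r<\infty$.

Let $(e',e'')\in\mathbb R^d\times\mathbb R$ be the original vertical direction, and set

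$$v=e''-e'\cdot\nabla\varphi=e^{-\psi}(1+|\nabla\varphi|^2)^{1/2}>0.$$

We differentiate the equation for $\varphi$ in the direction $e'$ and use that $\hat f$ is constant along $(e',e'')$. This gives

$$\operatorname{div}(A\nabla v)=Vv,\qquad V=\partial_{d+1}\hat f(y,\varphi(y)),$$

where $A$ is symmetric, uniformly elliptic, and bounded in $C^{0,1/4}$. At corresponding points $x$ and $y$ we have, using Lemma 3.1,

$$dx=v\,dy,\qquad|V|\le|\nabla f|,\qquad|\nabla p|\le G+a\le\frac{|\nabla v|}v+2|D^2\varphi|.\tag{4.1}$$

*Step 3: A linear estimate.* We claim that there are $\lambda_0,c_1>0$ such that for $\lambda\ge\lambda_0$

$$\int_{B_R}(|\nabla v|-c_1\lambda v)_+\,dy\le\frac c\lambda\int_{B_{2R}\cap\{|V|>\lambda^2\}}|V|v\,dy.\tag{4.2}$$

Write $V=V_1+V_2$ with $V_1=V\,1_{\{|V|\le\lambda^2\}}$. Let $B$ be a ball of radius $c_0/\lambda\le R$ with center in $B_R$. For small $c_0$ the operator $-\operatorname{div}(A\nabla\,\cdot)+V_1$ is coercive on $H_0^1(B)$. Let $v_2\in H_0^1(B)$ solve

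$$\operatorname{div}(A\nabla v_2)-V_1v_2=V_2v.$$

By [Sta65] we have $\|\nabla v_2\|_{L^1(B)}\le c(c_0/\lambda)\|\operatorname{div}(A\nabla v_2)\|_{L^1(B)}$. For small $c_0$, Poincaré's inequality allows us to absorb the term $V_1v_2$, and we obtain

$$\lambda\|v_2\|_{L^1(B)}+\|\nabla v_2\|_{L^1(B)}\le\frac c\lambda\|V_2v\|_{L^1(B)}.$$

The function $v_1=v-v_2$ solves the homogeneous equation with positive boundary values, so it is nonnegative. Harnack's inequality and the interior gradient estimate [GT01, Theorems 8.20 and 8.32] give $|\nabla v_1|\le c_1\lambda v_1$ on $\frac18B$. Hence $|\nabla v|-c_1\lambda v\le c_1\lambda|v_2|+|\nabla v_2|$ there. A covering of $B_R$ with bounded overlap proves (4.2).

*Step 4: Conclusion.* Set $J=\int_{B_{2R}}(1+|V|^m)v\,dy$. Estimate (4.2) with $\lambda=\lambda_0$ gives $\|v\|_{W^{1,1}(B_R)}\le cJ$. By the inequalities of Sobolev and Hölder,

$$\int_{B_R}|D^2\varphi|^{2m}v\,dy\le cJ.$$

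For $m=1$, (4.2) implies $\lambda^2\int_{B_R\cap\{|\nabla v|>2c_1\lambda v\}}v\,dy\le cJ$, and this is trivial for $\lambda<\lambda_0$. For $m>1$ we multiply (4.2) by $\lambda^{2m-2}$ and integrate over $\lambda>\lambda_0$ to get

$$\int_{B_R}(|\nabla v|/v)^{2m}v\,dy\le cJ.$$

Finally, choose a maximal $R$-separated set of centers in the part of $\Sigma$ above $\Omega$. The patches over $B_R$ cover this part. The patches over $B_{2R}$ have bounded overlap and lie above a fixed bounded set. By (4.1) and periodicity, the sum of the quantities $J$ is at most $c\int_\Omega(1+|\nabla f|^m)\,dx\le c$. The last inequality in (4.1) now yields both bounds. $\square$

## 5. Continuous finite elements for the dual problem

**Theorem 5.1.** *Let $\Omega$ be a box, $g\in BV(\Omega)\cap L^\infty(\Omega)$, and let $p_h$ minimize $D$ in $\mathcal K_h$. For sufficiently small $h$ we have*

$$0\le D(p_h)-\min_{\mathcal K}D\le c\,h^{2/3}|\log h|^{1/3}.$$

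*The constant depends only on $\Omega$, $\alpha$, the shape regularity, and a bound for $\|g\|_{L^\infty}+\int_\Omega|Dg|$. In particular,* (1.2) *holds for every $u_h\in BV(\Omega)\cap L^2(\Omega)$.*

*Proof.* Let $p$ be the dual solution from Theorem 4.1 and $f=\operatorname{div}p$. Since $p\cdot\nu=0$, its reflected extension belongs locally to $W^{1,s}$. For $h\le\varepsilon\le1/e$ set $p_\varepsilon=p*\rho_\varepsilon$ and $q_h=\mathcal I_hp_\varepsilon$. By symmetry the normal component of $p_\varepsilon$ vanishes on each face of $\Omega$, and $|p_\varepsilon|\le1$. Hence $q_h\in\mathcal K_h$.

We have $\|f*\rho_\varepsilon-f\|_{L^1(\Omega)}\le c\varepsilon$, and $u$ and $f$ are bounded. Therefore

$$|(u,\operatorname{div}(p_\varepsilon-p))|+\|\operatorname{div}(p_\varepsilon-p)\|^2\le c\varepsilon.$$

From $|D^2p_\varepsilon|\le c\varepsilon^{-2}$ and (2.1) we get

$$|(u,\operatorname{div}(q_h-p_\varepsilon))|\le\|q_h-p_\varepsilon\|_{L^\infty}\int_\Omega|Du|\le c\,h^2\varepsilon^{-2}.$$

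Let $M(x)$ be the mean of $|\nabla p|$ over $B_{2\varepsilon}(x)$. On an element containing $x$ we have $|D^2p_\varepsilon|\le c\varepsilon^{-1}\min\{M(x),\varepsilon^{-1}\}$. The interpolation estimate in $W^{1,\infty}$, Jensen's inequality, and (1.1) give

$$\|\operatorname{div}(q_h-p_\varepsilon)\|^2\le c\,\frac{h^2}{\varepsilon^2}\,\varepsilon^{s-2}\int_\Omega M^sdx\le c\,\frac{h^2}{\varepsilon^2}\,\frac{\varepsilon^{s-2}}{2-s}.$$

With $s=2-1/|\log\varepsilon|$, identity (2.2) yields

$$D(q_h)-D(p)\le c\big(\varepsilon+h^2\varepsilon^{-2}|\log\varepsilon|\big).$$

We choose $\varepsilon=h^{2/3}|\log h|^{1/3}$. Estimate (1.2) follows from $E(u)=-D(p)$. $\square$

**Remarks 5.1.** *(i) Without Theorem 4.1 this argument gives the bound $c(\varepsilon+h^2\varepsilon^{-4})$, and hence only the order $h^{2/5}$.*

*(ii) For $d=2,3$ the minimizer $u_h$ of $E$ in $\mathcal S^1(\mathcal T_h)$ satisfies $E(u_h)-E(u)\le ch^{1/2}$ under the assumptions of the theorem, cf.* [Bar15b, Chapter 10]. *The estimator $(E(u_h)+D(p_h))^{1/2}$ is thus at most $ch^{1/4}$, which is the rate observed in* [Bar15a].

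*(iii) The experiments in* [Bar15a] *compute the dual field from a variant of $D$ with a projected divergence. Theorem 5.1 concerns the minimizer of $D$ itself. The lower bound of Proposition 6.2 below applies to both fields.*

## 6. Optimality of the estimates

We construct data from prescribed solutions. Let $u\in W^{1,1}(\Omega)\cap L^2(\Omega)$ and $p\in\mathcal K$ satisfy $p\cdot\nabla u=|\nabla u|$, and set $g=u-\alpha^{-1}\operatorname{div}p$. By (2.3), $u$ and $p$ are optimal, and for all $q\in\mathcal K$

$$D(q)-D(p)\ge\frac12\int_\Omega|\nabla u|\,|q-p|^2dx+\frac1{2\alpha}\|\operatorname{div}(q-p)\|^2.\tag{6.1}$$

In particular, every dual solution equals $p$ where $\nabla u\ne0$.

Throughout this section $\Omega=(-1,1)^2$, $\alpha>0$ is fixed, and $\chi\in C_c^\infty(-3/4,3/4)$ satisfies $0\le\chi\le1$ and $\chi=1$ on $[-1/2,1/2]$.

6.1. **Regularity.** The following examples extend to $(-1,1)^d$ by adding variables on which the data do not depend.

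**Proposition 6.1.** *(i) There is $g\in C(\overline\Omega)\cap W^{1,1}(\Omega)$ for which no dual solution belongs to $H^1$.*

*(ii) The factor $1/(2-s)$ in* (1.1) *cannot be replaced by one of smaller order as $s\to2$, even on bounded subsets of $BV\cap L^\infty$.*

*(iii) For $1<m<\infty$ there is $g\in C(\overline\Omega)\cap W^{1,m}(\Omega)$ for which no dual solution belongs to $W^{1,s}$ with $s>2m$.*

*Proof.* Let $\sigma$ be smooth, $1$-periodic, and zero near the integers, with $|\sigma'|\le1$ and with $\sigma'=-1$ on an interval of length $1/4$. For $k\ge1$ let $I_k=(2^{-k-1},2^{-k})$, and let $\theta_k\in C_c^\infty(-1,1)$ satisfy $|\theta_k|<1$. Choose $\ell_k>0$ such that $|I_k|/\ell_k$ is an integer and $\ell_k\|\theta_k\|_{C^3}\le|I_k|$. Define

$$Y(x,t)=t+\ell_k\theta_k(x)\sigma(t/\ell_k)\quad\text{for }t\in I_k,$$

and $Y(x,t)=t$ otherwise. Since $0<Y_t<2$, the substitution $y=Y(x,t)$ is a diffeomorphism of each strip $(-1,1)\times I_k$, with $dx\,dy=Y_t\,dx\,dt$. We set

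$$u(x,y)=\tfrac12T(2t),\qquad p(x,y)=\chi(y)\frac{(-Y_x,1)}{(1+Y_x^2)^{1/2}}.$$

In the strips, $\nabla u=(-Y_x,1)/Y_t\neq0$ and $\operatorname{div}p=-Y_{xx}(1+Y_x^2)^{-3/2}$. In the $k$-th strip, $|Y_x|+|Y_{xx}|+|Y_{xxx}|\le c|I_k|$. Hence $u$, $p$, and $\operatorname{div}p$ are continuous, also across $y=0$. We have $p\in\mathcal K$ and $p\cdot\nabla u=|\nabla u|$, so (6.1) applies with $g=u-\alpha^{-1}\operatorname{div}p$. The chain rule shows that in the $k$-th strip

$$|\nabla g|\le c\,\frac{1+|\theta_k''(x)|}{Y_t},\qquad|\partial_yp_1|\ge\frac{|\theta_k'(x)\,\sigma'(t/\ell_k)|}{c\,Y_t}.\tag{6.2}$$

For (i) and (ii) take $\theta_k(x)=\chi(x)\big(1-(x^2+\gamma_k^2)^{1/2}\big)$ with $0<\gamma_k\le1/4$. Then $\|\theta_k''\|_{L^1}\le c$, so $g$ is bounded in $W^{1,1}\cap L^\infty$ independently of the $\gamma_k$. If $\sigma'(t/\ell_k)=-1$ and $\gamma_k<x<1/2$, then $Y_t\le\sqrt2\,x$ and $|\theta_k'|\ge1/\sqrt2$. For $1\le s\le2$ we obtain

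$$\int_{(-1,1)\times I_k}|\nabla p|^s\,dx\,dy\ge c^{-1}|I_k|\int_{\gamma_k}^{1/2}x^{1-s}dx.$$

With $\gamma_k=2^{-2^k}$ and $s=2$ the sum over $k$ diverges, which proves (i). For $s<2$, letting $\gamma_1\to0$ gives the lower bound $c^{-1}/(2-s)$, which proves (ii).

For (iii) take $\theta_k(x)=\frac12\chi(x)\sin(n_kx)$ with $n_k^{2m}=2^k/k^2$. Then $Y_t\ge1/2$. The claim follows from (6.2), because $\sum_k|I_k|n_k^{2m}<\infty$ while $\sum_k|I_k|n_k^s=\infty$ for $s>2m$. $\square$

6.2. **Approximation.** Let $\mathcal T_h$ consist of squares of side length $h$ that are divided along the direction $(1,1)$, as in the uniform meshes of [Bar15a].

**Proposition 6.2.** *There is $c>0$ such that for every sufficiently small $h$ there is a datum $g$, depending on $h$, with $\|g\|_{L^\infty}+\int_\Omega|Dg|\le c$ and*

$$D(q_h)-\min_{\mathcal K}D\ge c^{-1}h^{2/3}\qquad\text{for all }q_h\in\mathcal K_h.$$

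*Proof.* We use the coordinates $\xi_1=(x_1-x_2)/\sqrt2$ and $\xi_2=(x_1+x_2)/\sqrt2$, and set $\tau=(1,-1)/\sqrt2$. Fix a smooth convex body in $\Omega\cap\{\xi_2\le0\}$ whose boundary contains the segment $\{\xi_2=0,\ |\xi_1|\le1/3\}$. Its signed distance function $\delta$ is smooth in a set $\{|\delta|<\delta_0\}\Subset\Omega$.

Let $Z\in C_c^\infty((0,1)\times(-1,1))$ satisfy $Z\ne0$ and $|\partial_2Z|\le1/2$, and extend it periodically in the first variable. Set

$$\varepsilon=h^{2/3},\qquad n=\lfloor\varepsilon^{-1/2}/4\rfloor,\qquad L=\{0<\xi_1<n\varepsilon^{1/2},\ |\xi_2|<\varepsilon\}.$$

In $L$ we have $\delta=\xi_2$. Below, $Z$, $\beta=\partial_1Z/(1+\partial_2Z)$, and their derivatives are evaluated at $(\xi_1/\varepsilon^{1/2},\xi_2/\varepsilon)$. Define $\tilde\delta=\delta+\varepsilon Z$ in $L$ and $\tilde\delta=\delta$ elsewhere, and

$$u=\max\{-1,\min\{\tilde\delta/\varepsilon,1\}\},\qquad p=\chi(\delta/\delta_0)\,\nabla\tilde\delta/|\nabla\tilde\delta|.$$

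Then $p\in\mathcal K$ is smooth and $p\cdot\nabla u=|\nabla u|$. In $L$ we have

$$|\nabla u|\ge\frac1{2\varepsilon},\qquad p\cdot\tau=\frac{\varepsilon^{1/2}\beta}{(1+\varepsilon\beta^2)^{1/2}},\qquad f=\operatorname{div}p=\frac{\partial_1\beta-\beta\,\partial_2\beta}{(1+\varepsilon\beta^2)^{3/2}}.$$

The functions $u$ and $f$ are uniformly bounded. Their gradients are at most $c/\varepsilon$ in $\{|\delta|<\varepsilon\}$ and at most $c$ elsewhere. Hence $g=u-f/\alpha$ is bounded in $BV\cap L^\infty$.

Let $q_h\in\mathcal K_h$ and $e_h^2=D(q_h)-D(p)$ with $e_h\ge0$. By (6.1),

$$\|q_h-p\|_{L^2(L)}\le c\,\varepsilon^{1/2}e_h,\qquad\|\operatorname{div}q_h-f\|\le c\,e_h.\tag{6.3}$$

Let $\Phi=\partial_2^2\beta$ in $L$ and $\Phi=0$ elsewhere. Since $\partial_{x_1}\partial_{x_2}=\frac12(\partial_{\xi_2}^2-\partial_{\xi_1}^2)$, rescaling and two integrations by parts give

$$(p\cdot\tau,\partial_{x_1}\partial_{x_2}\Phi)=\frac n2\Big(\|\partial_2^2\beta\|^2_{L^2((0,1)\times(-1,1))}+O(\varepsilon)\Big)\ge c^{-1}\varepsilon^{-1/2}.\tag{6.4}$$

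Here $\partial_2^2\beta\ne0$ because $\beta$ is nonzero and compactly supported in each period. From $|\partial_{x_1}\partial_{x_2}\Phi|\le c\varepsilon^{-2}$, $|L|\le\varepsilon$, and (6.3) we also get

$$|((q_h-p)\cdot\tau,\partial_{x_1}\partial_{x_2}\Phi)|\le c\,e_h/\varepsilon.\tag{6.5}$$

The mixed distributional derivative of a function in $\mathcal S^1(\mathcal T_h)$ is concentrated on the diagonal edges, whose normal is $\tau$. Tangential derivatives of $q_h$ do not jump across such an edge $S$. The jump of $\partial_\tau(q_h\cdot\tau)$ therefore equals the jump $[\operatorname{div}q_h]_S$, and

$$|(q_h\cdot\tau,\partial_{x_1}\partial_{x_2}\Phi)|\le c\,h\sum_{S\cap L\ne\emptyset}|[\operatorname{div}q_h]_S|,$$

where the sum runs over diagonal edges. If $Q_S$ is the square with diagonal $S$, then

$$|[\operatorname{div}q_h]_S|\le\frac2{h^2}\int_{Q_S}|\operatorname{div}q_h-f|\,dx+c\,\frac h\varepsilon.$$

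At most $c\varepsilon/h^2$ squares meet $L$. With (6.3) and $\varepsilon^{1/2}/h=1/\varepsilon$ we conclude that

$$|(q_h\cdot\tau,\partial_{x_1}\partial_{x_2}\Phi)|\le c\,(1+e_h/\varepsilon).\tag{6.6}$$

Estimates (6.4)–(6.6) give $\varepsilon^{-1/2}\le c(1+e_h/\varepsilon)$. For small $h$ this implies $e_h^2\ge c^{-1}\varepsilon=c^{-1}h^{2/3}$. $\square$

## References

[AFP00] L. Ambrosio, N. Fusco, and D. Pallara, *Functions of bounded variation and free discontinuity problems*, Oxford University Press, 2000.

[Bar15a] S. Bartels, *Error control and adaptivity for a variational model problem defined on functions of bounded variation*, Math. Comp. **84** (2015), 1217–1240.

[Bar15b] S. Bartels, *Numerical methods for nonlinear partial differential equations*, Springer, 2015.

[BCN02] G. Bellettini, V. Caselles, and M. Novaga, *The total variation flow in $\mathbb R^N$*, J. Differential Equations **184** (2002), 475–525.

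[BDM69] E. Bombieri, E. De Giorgi, and M. Miranda, *Una maggiorazione a priori relativa alle ipersuperfici minimali non parametriche*, Arch. Rational Mech. Anal. **32** (1969), 255–267.

[BG89] L. Boccardo and T. Gallouët, *Non-linear elliptic and parabolic equations involving measure data*, J. Funct. Anal. **87** (1989), 149–169.

[BK22] S. Bartels and A. Kaltenbach, *Error estimates for total-variation regularized minimization problems with singular dual solutions*, Numer. Math. **152** (2022); arXiv:2201.04055.

[BM20] S. Bartels and M. Milicevic, *Primal-dual gap estimators for a posteriori error analysis of nonsmooth minimization problems*, ESAIM Math. Model. Numer. Anal. **54** (2020), 1635–1660.

[Bre21] S. Brendle, *The isoperimetric inequality for a minimal submanifold in Euclidean space*, J. Amer. Math. Soc. **34** (2021), 595–603.

[BTW22] S. Bartels, R. Tovey, and F. Wassmer, *Singular solutions, graded meshes, and adaptivity for total-variation regularized minimization problems*, ESAIM Math. Model. Numer. Anal. **56** (2022); arXiv:2106.13561.

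[CGN15] A. Chambolle, M. Goldman, and M. Novaga, *Fine properties of the subdifferential for a class of one-homogeneous functionals*, Adv. Calc. Var. **8** (2015), 31–42.

[CM18] A. Cianchi and V. G. Maz'ya, *Second-order two-sided estimates in nonlinear elliptic problems*, Arch. Ration. Mech. Anal. **229** (2018), 569–599.

[CP20] A. Chambolle and T. Pock, *Crouzeix–Raviart approximation of the total variation on simplicial meshes*, J. Math. Imaging Vision **62** (2020), 872–899.

[EG92] L. C. Evans and R. F. Gariepy, *Measure theory and fine properties of functions*, CRC Press, 1992.

[FS00] M. Fuchs and G. Seregin, *Variational methods for problems from plasticity theory and for generalized Newtonian fluids*, Lecture Notes in Mathematics, vol. 1749, Springer, 2000.

[Ger76] C. Gerhardt, *Global regularity of the solutions to the capillarity problem*, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) **3** (1976), 157–175.

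[Giu78] E. Giusti, *On the equation of surfaces of prescribed mean curvature. Existence and uniqueness without boundary conditions*, Invent. Math. **46** (1978), 111–137.

[GT01] D. Gilbarg and N. S. Trudinger, *Elliptic partial differential equations of second order*, Springer, 2001.

[HK04] M. Hintermüller and K. Kunisch, *Total bounded variation regularization as a bilaterally constrained optimization problem*, SIAM J. Appl. Math. **64** (2004), 1311–1333.

[Mag12] F. Maggi, *Sets of finite perimeter and geometric variational problems*, Cambridge University Press, 2012.

[MS73] J. H. Michael and L. M. Simon, *Sobolev and mean-value inequalities on generalized submanifolds of $\mathbb R^n$*, Comm. Pure Appl. Math. **26** (1973), 361–379.

[ROF92] L. I. Rudin, S. Osher, and E. Fatemi, *Nonlinear total variation based noise removal algorithms*, Phys. D **60** (1992), 259–268.

[Sol86] B. Solomon, *On foliations of $\mathbb R^{n+1}$ by minimal hypersurfaces*, Comment. Math. Helv. **61** (1986), 67–83.

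[Sta65] G. Stampacchia, *Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus*, Ann. Inst. Fourier **15** (1965), 189–257.
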